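\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\regret}{\textup{regret}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{Learning with Abandonment from Arbitrary Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform serves a stream of users, each of whom leaves for good the first time an action exceeds her current threshold. When thresholds both differ across users and fluctuate over time, the best policy is in general dynamic, and it must be learned from departure times alone. We assume only that the thresholds of each user are exchangeable. We show that an $\eps$-optimal dynamic policy can be learned from $\mathrm{poly}(1/\eps)$ users, with no dependence on the number of user types, the number of actions, or the discount factor. For each fixed discount factor the minimax number of users is $\eps^{-3+o(1)}$, which has the same exponent as learning a single posted price. We also determine how dynamic the experiments must be: $\Theta(\log(1/\eps)/\log\log(1/\eps))$ distinct actions per user are necessary and sufficient. If the actions are not ordered, no bound polynomial in $1/\eps$ and the number of actions is possible.
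\end{abstract}

\section{Introduction}

A service that sets an advertising load, a subscription price or a rate of reminders earns more from a higher setting, until the user quits. People differ in how much they tolerate. The same person also tolerates more on some days than on others, and some people are far more erratic than others. The platform sees none of this directly. It only sees when each user leaves.

\citet{JS} introduced a threshold model for this problem. They showed that a constant policy is optimal if each user has one fixed threshold, or if all thresholds are independent. For fixed thresholds they learn the best constant with a bandit algorithm. Between these extremes, survival is gradual evidence about the user, and the platform may want to change its action as the evidence accumulates. They describe the optimal policy there as intractable, since the posterior depends on every past action, and their learning results do not cover it. We show that this policy can be learned from few users, whatever the population.

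In Section~\ref{sec:model}, we let each user have her own hidden threshold distribution, drawn from an arbitrary population. We show that constant policies are then too weak a benchmark. Even with additive noise and concave rewards, they can lose a factor of order $\log H$, where $H=1/(1-\gamma)$ is the effective horizon, and in that model they never lose more.

Section~\ref{sec:learning} contains our main result, Theorem~\ref{thm:main}. For every $\delta>0$,
\[
  \bigl(2\min\{H,1/\eps\}\bigr)^{C_\delta}\,\eps^{-3-\delta}
\]
users suffice to learn a policy whose normalized value is within $\eps$ of the best dynamic policy. This is polynomial in $1/\eps$ uniformly over all horizons, and the exponent $3$ cannot be improved at any horizon. The algorithm does not estimate the population. It relies on an extrapolation formula, valid for all user types at once, that expresses the chance of surviving a long sequence of actions through sequences that change action only a few times. Two further lower bounds show that this number of changes has the right order, and that the ordering of the actions is needed.

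In Section~\ref{sec:feedback}, we extend the guarantee to users who forgive a bounded number of crossings, so that the optimal policy reacts to their feedback.

\paragraph{Related work}

Learning a constant policy for fixed thresholds is the problem of learning a posted price \citep{KL}, which takes $\tilde\Theta(\eps^{-3})$ buyers for general distributions \citep{PSTW}. Comparing the same valuation with two prices speeds up learning \citep{DLS,Zuo}. That device is not available in general here, because the threshold is redrawn in each period.

Several papers study abandonment with hidden user types. \citet{BCLLM} give learning algorithms for one type, and for two types with two actions. \citet{KB} study planning for a known finite set of types. \citet{RFT} learn personalized policies for users with a fixed threshold and a patience budget. Our model is also an episodic latent bandit. For $K$ actions, $M$ types and episodes of length $T$, \citet{KECM} use $\mathrm{poly}(K)+\mathrm{poly}(M,T)^{\min\{M,T\}}$ episodes, and obtain polynomial bounds when the types are separated. We allow a continuum of types with no separation, and use the order on the actions instead.

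The closest work technically is that of \citet{CLM}. They learn a $d$-dimensional distribution function on a grid of side $K$ from $\eps^{-3}(\log K)^{O(d)}$ one-bit queries. With one coordinate per period, this gives a bound for our problem that is exponential in $H$, and superpolynomial in $1/\eps$ even for fixed $H$. Our Lemma~\ref{lem:orthant} is a variant of their recursive decomposition into boxes, organized as a range tree \citep{Bentley}. The main new step is the reduction of the dimension in Lemma~\ref{lem:sparse}. Its proof borrows the geometric blocks that \citet{Birge} used for monotone densities, and the truncation of tensor products due to \citet{Smolyak}.

\section{Threshold model}
\label{sec:model}

We first describe a single user and compare constant policies with dynamic ones.

\subsection{Formal setup and notation}

Actions lie in a nonempty closed set $\X\subset\mathbb{R}_+$. The reward function $r:\X\to[0,1]$ is known and upper semicontinuous. In period $t=0,1,\dots$ the platform plays $x_t$. It earns $r(x_t)$ if $x_t\le\theta_t$. Otherwise the user abandons and no more reward is earned.

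Each user has a hidden \emph{type}, given which her thresholds are independent and identically distributed. We identify the type with the nonincreasing function
\[
  S(x)=\P(\theta_t\ge x\mid\text{type}).
\]
The \emph{population} is the distribution of $S$, and it is arbitrary. By de Finetti's theorem, this amounts to assuming that $(\theta_t)_{t\ge0}$ is exchangeable. The fixed, independent and additive noise models of \citet{JS} are all special cases.

Since the platform only observes whether the user is still present, a policy is a sequence $x=(x_t)_{t\ge0}$. For a discount factor $\gamma\in(0,1)$, its survival probabilities and normalized value are
\[
  \Phi(x_0,\dots,x_t)=\E\prod_{s=0}^tS(x_s),\qquad
  V(x)=(1-\gamma)\sum_{t\ge0}\gamma^t\,r(x_t)\,\Phi(x_0,\dots,x_t).
\]
Let $V^*\in[0,1]$ be the supremum of $V$, and let $V_c$ be the supremum over constant policies. A policy is \emph{$\eps$-optimal} if $V(x)\ge V^*-\eps$. We write $H=1/(1-\gamma)$. Logarithms are natural unless a base is shown.

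We use one more expression for the value. Suppose that after each period the user survives, the interaction ends anyway with probability $1-\gamma$. Given $S$, period $t$ is the last one with probability $\gamma^t(1-\gamma S(x_t))\prod_{s<t}S(x_s)$. If $A$ is the action played in the last period, it follows that
\begin{equation}
  \label{eq:stop}
  V(x)=\E\,v(A,S),\qquad v(a,S)=\frac{(1-\gamma)\,r(a)S(a)}{1-\gamma S(a)}.
\end{equation}

\subsection{Optimal policies}

In the additive noise model, $\theta_t=\theta+\xi_t$, where $\theta$ is drawn once and the $\xi_t$ are i.i.d.\ and independent of $\theta$. \citet{JS} show that constant policies are nearly optimal when the noise is very small or very large. The next result gives the worst case over all noise distributions.

\begin{prop}
  \label{prop:gap}
  Consider the additive noise model with $\X=[0,1]$ and $r$ concave and nondecreasing. For all distributions of $\theta$ and $\xi_t$,
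  \[
    V^*\le(8+7\log H)\,V_c .
  \]
  For every $H\ge4$ there is an instance with $r(x)=x$ in which $V^*/V_c\ge\lfloor\log_4H\rfloor/110$.
\end{prop}

Proofs are collected in the appendix. In the example, users with higher thresholds also stay longer, and the platform gains by raising its action with the user's tenure. A platform that learns the best constant policy exactly can therefore still miss most of the available reward.

\section{Learning thresholds}
\label{sec:learning}

We now suppose that the population is unknown, and compete with $V^*$.

\paragraph{Learning setting}

Users arrive one after another, with independent types. The platform knows $\X$, $r$ and $\gamma$. It chooses a policy for each user, based on what earlier users did, and observes her abandonment time. After $n$ users it recommends a policy. Our algorithm uses a single bit per user, namely whether she survives a finite sequence of actions, after which the last action is repeated. Our lower bounds allow the whole abandonment time to be used.

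\subsection{Extrapolation strategy}

The value of a policy is a weighted sum of survival probabilities, so we aim to estimate all of them. We start by showing that they are determined, up to a small error, by simple experiments.

\begin{definition}
  A \emph{schedule} with $l$ slots is a vector $m=(m_1,\dots,m_l)$ of positive integers. For actions $y=(y_1,\dots,y_l)$ we write $S^m(y)=\prod_{i=1}^lS(y_i)^{m_i}$.
\end{definition}

Thus $S^m(y)$ is the probability that type $S$ survives $m_1$ plays of $y_1$, then $m_2$ plays of $y_2$, and so on.

\begin{lemma}[Extrapolation]
  \label{lem:sparse}
  Let $T\ge k\ge256$ be powers of two, let $D\ge1$ be an integer, and put
  \[
    d=k\bigl(1+\log_2(T/k)\bigr)+2D.
  \]
  There is a set $\mathcal M$ of at most $2^d$ schedules, each with at most $d$ slots, with the following property. For all actions $x_1,\dots,x_T$ there are real coefficients $c(m,y)$, indexed by $m\in\mathcal M$ and vectors $y$ with entries in $\{x_1,\dots,x_T\}$, such that $\sum|c(m,y)|\le16^d$ and
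  \[
    \Bigl|\,\prod_{t=1}^TS(x_t)-\sum_{m,y}c(m,y)\,S^m(y)\Bigr|\le(144/k)^D
  \]
  for every nonincreasing $S$ with values in $[0,1]$.
\end{lemma}

The coefficients do not depend on $S$, so the inequality can be averaged over any population.

The idea of the proof is as follows. Sort the actions from high to low, and cut them into blocks, each of which is a single action or has at most $1/k$ times as many actions as precede it. Replace each action by the lowest one in its block. For a given type, let $e^{-\Lambda}$ be the resulting survival probability. Monotonicity implies that the replacement changed the exponent by at most $\Lambda/k$. This can be large, but only for types that are unlikely to survive in any case. We correct the error by a series whose $j$th term needs at most $2j$ extra slots and has size at most $(144/k)^je^{-\Lambda}\Lambda^j/j!$. The series converges geometrically, uniformly in $\Lambda$.

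For a fixed schedule, $y\mapsto\E S^m(y)$ is the joint survival function of the smallest thresholds in the slots. The next lemma learns such a function at the cost of a constant factor per slot.

\begin{lemma}[Learning one schedule]
  \label{lem:orthant}
  Let $Y$ be a random vector in $\{0,\dots,K\}^d$. Suppose that a query $y$ returns an independent Bernoulli variable with mean $\P(Y\ge y)$. For $\eta,\beta\in(0,1/2)$ there is an algorithm that, with probability at least $1-\beta$, estimates $\P(Y\ge y)$ within $\eta$ for all $y$. For every $\delta>0$ its number of queries is at most
  \[
    A_\delta^{\,d}\,\eta^{-3-\delta}\log^2(2K)\log(1/\beta),
  \]
  where $A_\delta\ge1$ depends only on $\delta$.
\end{lemma}

Lemma~\ref{lem:sparse} achieves error $\eta$ with $d=O(k\log T+\log(1/\eta)/\log k)$ slots. When $k$ is a large constant, a factor exponential in $d$ is a polynomial in $T$ times a small power of $1/\eta$. The two lemmas therefore let us evaluate all policies at once.

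\begin{prop}
  \label{prop:eval}
  For every $\delta>0$ there is a constant $C_\delta$ such that the following holds. Given $K$ actions, $T\ge1$ and $\eta,\beta\in(0,1/2)$, at most
  \[
    (2T)^{C_\delta}\,\eta^{-3-\delta}\log^2(2K)\log(1/\beta)
  \]
  users suffice to estimate $\Phi$ within $\eta$ on all sequences of at most $T$ of these actions, with probability at least $1-\beta$, for every population.
\end{prop}

The last step removes the dependence on the action set and the horizon. For an integer $b\ge1$, define
\[
  V_b(y)=(1-\gamma^b)\sum_{i\ge0}\gamma^{bi}\,r(y_i)\,\E\prod_{j=0}^iS(y_j)^b .
\]
This is the value of $y$ in the model with types $S^b$ and discount factor $\gamma^b$. The platform can run experiments in that model by repeating each action $b$ times.

\begin{lemma}[Coarsening]
  \label{lem:coarse}
  Let $\eps\in(0,1/2)$. There are a set $\X_0\subset\X$ of at most $\lceil4/\eps\rceil$ actions and an integer $b\ge1$, neither depending on the population, such that
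  \[
    \frac1{1-\gamma^b}\le\min\Bigl\{H,\frac{37}{\eps^2}\Bigr\}
    \qquad\text{and}\qquad
    \sup_{y\in\X_0^{\mathbb N}}V_b(y)\ge V^*-\frac\eps2 .
  \]
  The policy that plays each $y_i$ for $b$ periods has value at least $V_b(y)$.
\end{lemma}

The algorithm applies Proposition~\ref{prop:eval} to the coarsened model and recommends the policy with the largest estimated value. This gives our main result.

\begin{theorem}
  \label{thm:main}
  Let $\eps,\beta\in(0,1/2)$. An $\eps$-optimal policy can be learned with probability at least $1-\beta$, for every population, within each of the following bounds.
  \begin{enumerate}
    \item For every $\delta>0$, at most
    \[
      \bigl(2\min\{H,1/\eps\}\bigr)^{C_\delta}\,\eps^{-3-\delta}\log(1/\beta)
    \]
    users suffice, where $C_\delta$ depends only on $\delta$. In particular, $\eps^{-C}\log(1/\beta)$ users suffice for all $\gamma$, $\X$ and $r$, where $C$ is an absolute constant.
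    \item For fixed $\gamma$ and $\eps\to0$, at most $\eps^{-3-o(1)}\log(1/\beta)$ users suffice, each of whom is shown $O(\log(1/\eps)/\log\log(1/\eps))$ distinct actions.
  \end{enumerate}
\end{theorem}

The theorem bounds the number of users. The final maximization is by exhaustive search, and the constants in the exponents are large. The same bounds hold if $\X=[0,1]$ and $r$ is an unknown $1$-Lipschitz function, observed through random rewards in $[0,1]$ that are independent of the type. The appendix gives the modification.

\paragraph{Regret}

Let $\regret_n$ be $nV^*$ minus the expected total value of the policies used on the first $n$ users. Run the algorithm with $\beta=1/n$ and use its recommendation for everyone who remains. With $\eps=n^{-1/4}$, and after enlarging $C_\delta$, we obtain
\[
  \regret_n\le(2H)^{C_\delta}\,n^{3/4+\delta}.
\]
With $\eps=n^{-1/(C+1)}$ we obtain $\regret_n=O(n^{C/(C+1)}\log n)$, uniformly in $\gamma$.

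\subsection{Lower bounds}

We say that an algorithm \emph{$\eps$-learns} a class of populations if, on each of them, it recommends an $\eps$-optimal policy with probability at least $2/3$. In each result below, $\X$ is a suitable finite set and $r$ is known.

\paragraph{Number of users}

The exponent $3$ is needed even when all users have the same type.

\begin{prop}
  \label{prop:cubic}
  There is an absolute constant $c>0$ such that, for every $\gamma$ and every $\eps\le1/60$, an algorithm that $\eps$-learns all populations with a single type needs at least $c\,\eps^{-3}$ users.
\end{prop}

The proof adapts the equal-revenue construction of \citet{KL}. Together with Theorem~\ref{thm:main}, it shows that for fixed $\gamma$, arbitrary heterogeneity raises the minimax number of users by a factor of only $\eps^{-o(1)}$.

\paragraph{Number of actions per user}

An experiment that holds each user at a constant action cannot find a near-optimal policy in general, however many users it has. The same is true for any bounded number of actions.

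\begin{prop}
  \label{prop:distinct}
  For every $\gamma$ there is a constant $C_\gamma$ such that the following holds for all $s\ge1$. If $\eps\le\exp(-C_\gamma s\log(2s))$, then no algorithm that shows each user at most $s$ distinct actions $\eps$-learns all populations.
\end{prop}

Hence the number of actions in the second part of Theorem~\ref{thm:main} is optimal up to a factor depending on $\gamma$.

\paragraph{Unordered actions}

If the actions are content categories, as in \citet{BCLLM}, then types need not be monotone. In that case the dependence on the number of actions cannot be polynomial.

\begin{prop}
  \label{prop:unordered}
  Suppose that types may be arbitrary functions $S:\X\to[0,1]$. For every $\gamma$ there is $c_\gamma>0$ such that, for all sufficiently small $\eps$ and all $K\ge\log^3(1/\eps)$, $\eps$-learning all populations with at most $K$ actions needs at least $K^{c_\gamma\log(1/\eps)}$ users.
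\end{prop}

The last two proofs share one population, for which every good policy must climb through a prescribed sequence of tiers. A small group of additional users decides which action is best within the tiers. We hide their preference in a parity, a standard device in learning lower bounds.

\section{Feedback}
\label{sec:feedback}

\citet{JS} suggest giving users a patience budget, and \citet{RFT} study this model for fixed thresholds. We now treat it for arbitrary populations.

\paragraph{Feedback model}

When $x_t>\theta_t$, the platform observes the crossing and earns nothing in that period. The user tolerates $B$ crossings, where $B$ is known, and abandons at the next one. A policy may choose each action as a function of the crossings seen so far.

\begin{prop}
  \label{prop:feedback}
  Let $|\X|=K$, $\eps,\beta\in(0,1/2)$, $\delta\in(0,1]$ and $T=\lceil H\log(4/\eps)\rceil$. For every population, a policy within $\eps$ of the best adaptive policy can be learned with probability at least $1-\beta$ from
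  \[
    (2T)^{C_\delta+4B}\,\eps^{-3-\delta}\log^2(2K)\log(1/\beta)
  \]
  users, where $C_\delta$ depends only on $\delta$.
\end{prop}

For fixed $\gamma$ and $B$, the exponent of $1/\eps$ is again arbitrarily close to $3$. Each experiment ends by the first crossing, so the platform learns how to respond to feedback without testing any response.

\section{Conclusion}

When thresholds fluctuate, the optimal policy can be dynamic and much better than every constant policy. We have shown that it can still be learned from polynomially many users, with no assumption on the population beyond exchangeability. At a fixed discount factor, we have determined the exponent of the number of users and the order of the number of actions that each must see.

\subsection{Further directions}

\paragraph{Sharper rates}
We do not know the best exponent $C$ that holds uniformly in $\gamma$. For fixed $\gamma$, Proposition~\ref{prop:cubic} implies worst-case regret $\Omega(n^{2/3})$, since one can recommend the policy used on a random user. We have not closed the gap to $n^{3/4+o(1)}$.

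\paragraph{Computation}
It would be useful to find conditions on the population under which the final search over policies takes polynomial time.

\paragraph{Unbounded patience}
The bound in Proposition~\ref{prop:feedback} is exponential in $B$. It does not give a bound polynomial in $H$ and $1/\eps$ for geometrically distributed patience.

\appendix

\section{Proofs}

\subsection{Threshold models}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
We work with values multiplied by $H$. Let $Q(z)=\P(\xi_t\ge z)$ and $w=Q/(1-\gamma Q)$. Then $S(x)=Q(x-\theta)$, and
\[
  U:=HV_c=\sup_{x\in[0,1]}r(x)\,\E\,w(x-\theta).
\]
The function $w$ is nonincreasing and left-continuous, with limits $H$ and $0$. For each integer $j\ge0$ with $2^j<H$ we can therefore define $z_j=\max\{z:w(z)\ge2^j\}$. Assign a user to class $j$ if $j$ is the largest such index with $w(-\theta)\ge2^j$. In class $j$ we have $\theta+z_j\ge0$ and $w(-\theta)\le2^{j+1}$. Concavity gives $r(x)\le2r(x/2)$. Fix a policy and split its reward into three parts.

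First consider users with no class. They have $w(-\theta)<1$, so $\gamma Q(-\theta)\le1/2$. Since $Q\le w$, they contribute at most $2^{-t}r(x_t)\E Q(x_t-\theta)\le2^{-t}U$ in period $t$, and at most $2U$ in total.

Next consider a user of class $j$ in a period with $\theta+z_j\ge x_t/2$. Then $w(x_t/2-\theta)\ge2^j\ge w(-\theta)/2$. Put $G_t=\sum_{s\le t}\gamma^s$. Since $w=\sum_s\gamma^sQ^{s+1}\ge G_tQ^{t+1}$, she survives period $t$ with probability at most
\[
  Q(-\theta)^{t+1}\le w(-\theta)/G_t\le2w(x_t/2-\theta)/G_t .
\]
Over all classes, these periods contribute at most $4U\sum_t\gamma^t/G_t\le4U(1+\log H)$. Here we used $\gamma^t/G_t\le\log(G_t/G_{t-1})$ for $t\ge1$.

Finally consider a user of class $j$ in a period with $\theta+z_j<x_t/2$. Then $y=x_t-\theta-z_j$ lies in $(x_t/2,x_t]$, so
\[
  r(x_t)w(x_t-\theta)\le2c_j,\qquad c_j:=\sup_{y\in[0,1]}r(y)w(y+z_j).
\]
By the termwise identity behind \eqref{eq:stop}, all such periods together yield at most $2c_j$ from this user. As $w(y-\theta)\ge w(y+z_j)$ in class $j$, we have $c_j\P(\text{class }j)\le U$. This part is therefore at most $2U\lceil\log_2H\rceil$. The three parts sum to at most $(8+7\log H)U$.

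For the example, let $J=\lfloor\log_4H\rfloor$. We use actions in $[0,4^J]$ and $r(x)=x$, since rescaling does not change the ratio. Let $\P(\xi_t<-y)=1/(1+y)$ for $y\ge0$, and let $\theta=4^j$ with probability $16^{-j}/Z$ for $1\le j\le J$, where $Z$ normalizes. Then $S(x)=(\theta-x)_+/(1+(\theta-x)_+)$, so $w(x-\theta)\le(\theta-x)_+$ and
\[
  U\le\sup_{x>0}\frac xZ\sum_{j:\,4^j>x}4^{-j}\le\frac4{3Z}.
\]
Now play $x_0=0$, and $x_t=4^j/2$ for $4^{j-1}\le t<4^j$ and $j\le J$. A user with $\theta=4^j$ survives the first $4^j$ periods with probability at least $(1+2\cdot4^{-j})^{-4^j}\ge e^{-2}$. In these periods $\gamma^t\ge\gamma^H\ge1/4$. Such users thus contribute at least
\[
  \frac{16^{-j}}Z\cdot\frac{3\cdot4^j}4\cdot\frac{4^j}2\cdot\frac1{4e^2}=\frac3{32e^2Z}.
\]
Summing over $j$ gives $V^*/V_c\ge9J/(128e^2)\ge J/110$.
\end{proof}

\subsection{Learning}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
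The coefficients constructed below do not depend on $S$, so by continuity we may assume that $S>0$. Write $h=-\log S$, which is nonnegative and nondecreasing. The \emph{weight} of a linear combination is the sum of the absolute values of its coefficients. Weight is subadditive and submultiplicative.

\emph{Step 1: one block.}
Let $b$ be a power of two, and let $y_1\ge\dots\ge y_b$ be actions. Put
\[
  P=\prod_{i=1}^bS(y_i),\qquad\lambda=b\,\bigl(h(y_1)-h(y_b)\bigr).
\]
For $q\in\{1,2,4,\dots,b\}$, let $\sigma_i=S(y_i)^{b/q}$ and $w_i=1-\sigma_i/\sigma_b\in[0,1)$. Then
\[
  P=\sigma_b^q\prod_{i<b}(1-w_i)^{q/b},\qquad
  w:=\max_iw_i=1-e^{-\lambda/q}\le\min\{1,\lambda/q\}.
\]
Let $\sum_\alpha a_\alpha\prod_{i<b}w_i^{\alpha_i}$ be the Taylor series of the product over $i<b$. Keep the terms of total degree $|\alpha|<q$, and define
\[
  P_q=\sum_{|\alpha|<q}a_\alpha\,\sigma_b^{\,q-|\alpha|}\prod_{i<b}(\sigma_b-\sigma_i)^{\alpha_i}.
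\]
This is a homogeneous polynomial of degree $q$ in the $\sigma_i$. Each of its monomials is thus a survival probability for the schedule with $q$ slots of length $b/q$. We have $P_1=S(y_b)^b$. We also have $P_b=P$, because for $q=b$ the product is a polynomial of degree $b-1$.

For $a>0$, the Taylor coefficients of $(1-u)^a$ are bounded in absolute value by those of $(1-u)^{-a}$. Comparing the product with $(1-u)^{-q}$ gives
\[
  \sum_{|\alpha|=j}|a_\alpha|\le\binom{q+j-1}{j}\le2^{q+j-1}.
\]
Hence $P_q$ has weight at most $\sum_{j<q}2^{q+j-1}2^j\le8^q/6$.

If $w\le1/4$, the Taylor remainder is at most $\sum_{j\ge q}2^{q+j-1}w^j\le(4w)^q$ in absolute value. If $w>1/4$, we use that the product lies in $[0,1]$, and bound the remainder by $1+\sum_{j<q}2^{q+j-1}\le4^q\le(16w)^q$. In both cases,
\begin{equation}
  \label{eq:block}
  |P-P_q|\le S(y_b)^b\,\bigl(16\min\{1,\lambda/q\}\bigr)^q .
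\end{equation}

Set $\Delta_0=P_1$, and $\Delta_q=P_{2q}-P_q$ for powers of two $q$ with $1\le q\le b/2$. Set $\Delta_q=0$ for all other positive integers $q$. Then $P=\sum_{q\ge0}\Delta_q$. The term $\Delta_q$ has weight at most $64^q$, and each of its monomials uses at most $1+2q$ slots of equal length. For $q\ge1$ we have $(16\min\{1,\lambda/(2q)\})^{2q}\le(128\lambda/q)^q$. Applying \eqref{eq:block} at $q$ and at $2q$, and using $q!\le q^q$, we get
\begin{equation}
  \label{eq:delta}
  |\Delta_q|\le S(y_b)^b\,\frac{(144\lambda)^q}{q!}.
\end{equation}
This also holds for $q=0$.

\emph{Step 2: choosing the blocks.}
Sort the actions so that $x_1\ge\dots\ge x_T$. Cut the list into $k$ blocks of size $1$, followed by $k$ blocks of size $2^j$ for each $j=0,1,\dots,\log_2(T/k)-1$. There are $M=k(1+\log_2(T/k))$ blocks. For block $i$, let $b_i$ be its size, $h_i$ the value of $h$ at its lowest action, and $\lambda_i$ the quantity $\lambda$ of Step~1. Put $t_i=b_1+\dots+b_i$ and $\Lambda=\sum_ib_ih_i$.

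For $i\le k$ we have $\lambda_i=0$. For $i>k$ we have $b_i\le t_{i-1}/k$, and monotonicity gives $\lambda_i\le b_i(h_{i-1}-h_i)$. Since $h_1\ge\dots\ge h_M\ge0$, summation by parts yields
\begin{equation}
  \label{eq:abel}
  \sum_{i=1}^M\lambda_i\le\frac1k\sum_{i=2}^Mt_{i-1}(h_{i-1}-h_i)
  =\frac1k\sum_{i=1}^Mb_i(h_i-h_M)\le\frac\Lambda k .
\end{equation}

\emph{Step 3: multiplying and truncating.}
Let $\Delta_{i,q}$ be the terms of Step~1 for block $i$. Then
\[
  \prod_{t=1}^TS(x_t)=\sum_{q_1,\dots,q_M\ge0}\ \prod_{i=1}^M\Delta_{i,q_i}.
\]
Our approximation keeps the terms with $\sum_iq_i\le D$. By \eqref{eq:delta}, the multinomial theorem and \eqref{eq:abel}, the other terms have total absolute value at most
\[
  e^{-\Lambda}\sum_{j>D}\frac{(144\sum_i\lambda_i)^j}{j!}
  \le\sum_{j>D}\Bigl(\frac{144}k\Bigr)^j\frac{e^{-\Lambda}\Lambda^j}{j!}
  \le\Bigl(\frac{144}k\Bigr)^D .
\]
The terms we keep have total weight at most $\binom{M+D}D64^D\le2^{M+7D}\le16^d$. Each of their monomials cuts block $i$ into some number $l_i\ge1$ of equal slots, with $\sum_il_i\le M+2D=d$. The vector $(l_i)$ determines the schedule, and there are at most $\binom dM\le2^d$ such vectors. Let $\mathcal M$ be the set of these schedules. It does not depend on $x_1,\dots,x_T$.
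\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:orthant}]
Let $L$ be the least positive integer with $4\binom{L+d}d2^{-L}\le\eta$. Put $N=\binom{L+d}d$ and $\tau=2^{-L}$.

For a box $R$, the probability $p(R)=\P(Y\in R)$ is a signed sum of $2^d$ values $\P(Y\ge y)$, where values with a coordinate equal to $K+1$ are zero. Querying a uniformly random term, and multiplying the answer by $2^d$ and the sign, gives an unbiased estimate in $[-2^d,2^d]$. By Hoeffding's inequality, $O(4^d\tau^{-2}\log(2/\beta'))$ fresh queries give an estimate $\hat p(R)\in[0,1]$ that is within $\tau$ with probability at least $1-\beta'$. We set $\hat p(\emptyset)=0$.

We build a tree with nodes $(R,j,\ell)$ and root $(\{0,\dots,K\}^d,1,0)$. At every node we estimate $p(R)$. A node is a leaf if $R$ is empty, $j=d+1$ or $\ell=L$. At any other node, write $R_{\ge a}$, $R_{>a}$ and $R_{<a}$ for the parts of $R$ on which coordinate $j$ satisfies the given inequality. By bisection we find $a$ in the $j$th side of $R$ with
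\[
  \hat p(R_{\ge a})\ge\hat p(R)/2\ge\hat p(R_{\ge a+1}).
\]
Bisection only maintains these inequalities at its two endpoints, so the estimates need not be monotone. The children of the node are
\[
  (R_{<a},j,\ell+1),\qquad(R_{>a},j,\ell+1),\qquad(R_{\ge a},j+1,\ell).
\]
At most $2^\ell\binom{\ell+j-1}{j-1}$ nodes have given indices $j$ and $\ell$. The tree thus has at most $2^{L+1}(d+1)N$ nodes, and we make at most $W=O(2^LdN\log(2K))$ estimates. Take $\beta'=\beta/W$, and assume from now on that all estimates are within $\tau$.

The first two children of a node have probability at most $p(R)/2+3\tau/2$, and the third has probability at most $p(R)$. By induction, $p(R)\le2^{-\ell}+3\tau$ at every node. In particular, leaves with $\ell=L$ have probability at most $4\tau$.

Fix $y$, and let $f(R,j)=\P(Y\in R,\ Y_i\ge y_i\text{ for all }i\ge j)$. At the root this is $\P(Y\ge y)$. At an internal node,
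\[
  f(R,j)=
  \begin{cases}
    f(R_{>a},j)&\text{if }y_j>a,\\
    f(R_{<a},j)+f(R_{\ge a},j+1)&\text{if }y_j\le a.
  \end{cases}
\]
We follow this recursion down to the leaves. At a leaf with $j=d+1$ we have $f=p(R)$ and use $\hat p(R)$. At other leaves we use $0$. Each leaf contributes an error of at most $4\tau$. At each node, the recursion visits at most one child that increases $\ell$ and at most one that increases $j$. The leaves it reaches therefore correspond to distinct lattice paths stopped at $\ell=L$ or $j=d+1$, apart from empty boxes, which cause no error. There are at most $N$ such paths, so the total error is at most $4\tau N\le\eta$.

The number of queries is $O(W4^{d+L}\log(2W/\beta))$. To bound it, fix $\alpha\in(0,1)$. The identity $\sum_\ell\binom{\ell+d}du^\ell=(1-u)^{-d-1}$ at $u=2^{-\alpha}$ gives
\[
  \binom{\ell+d}d\le2^{\alpha\ell}c_\alpha^d\quad\text{for all }\ell\ge0,\qquad c_\alpha=(1-2^{-\alpha})^{-2}.
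\]
Minimality of $L$ then implies $2^L\le2(4c_\alpha^d/\eta)^{1/(1-\alpha)}$. Since $L=O_\alpha(2^{\alpha L})$, the number of queries is at most
\[
  (c'_\alpha)^d\,\eta^{-(3+2\alpha)/(1-\alpha)}\log^2(2K)\log(1/\beta)
\]
for some $c'_\alpha$ depending only on $\alpha$. Choose $\alpha$ so that $(3+2\alpha)/(1-\alpha)\le3+\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eval}]
Let the actions be $a_1<\dots<a_K$. Add a dummy action $a_0$ below them, with $S(a_0)=1$ for every type. Let $k\ge256$ be a power of two, to be chosen below. Pad all sequences with $a_0$ to length $T'$, the least power of two that is at least $\max\{T,k\}$. Apply Lemma~\ref{lem:sparse} with
\begin{equation}
  \label{eq:d}
  D=\Bigl\lceil\frac{\log(2/\eta)}{\log(k/144)}\Bigr\rceil,
  \qquad\text{so that}\qquad d\le k\log_2(2T)+2D .
\end{equation}
After averaging over the population, each value of $\Phi$ is within $\eta/2$ of a known combination of the numbers $\E S^m(y)$, with weight at most $16^d$.

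Fix $m\in\mathcal M$ with $l$ slots. Cut a user's thresholds into consecutive runs of lengths $m_1,\dots,m_l$. Let $Y_i$ be the number of actions among $a_1,\dots,a_K$ that do not exceed any threshold in run $i$. Then
\[
  \P\bigl(Y\ge(u_1,\dots,u_l)\bigr)=\E\,S^m(a_{u_1},\dots,a_{u_l}).
\]
One new user provides a Bernoulli variable with this mean. We play each $a_{u_i}$ for $m_i$ periods, leave out slots with the dummy action, and record whether she survives. She sees at most $d$ distinct actions.

For each $m\in\mathcal M$, apply Lemma~\ref{lem:orthant} with accuracy $16^{-d}\eta/2$ and failure probability $2^{-d}\beta$. This gives the required estimates of $\Phi$. For every $\delta>0$, the total number of users is at most
\begin{equation}
  \label{eq:count}
  \tilde A_\delta^{\,d}\,\eta^{-3-\delta/2}\log^2(2K)\log(1/\beta),
\end{equation}
where $\tilde A_\delta\ge2$ depends only on $\delta$, and in particular not on $k$. Now choose $k$ so large that $2\log\tilde A_\delta/\log(k/144)\le\delta/2$. Then \eqref{eq:d} gives
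\[
  \tilde A_\delta^{\,d}\le(2T)^{k\log_2\tilde A_\delta}\,\tilde A_\delta^2\,(2/\eta)^{\delta/2}.
\]
Constant factors can be absorbed into the power of $2T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
Let $K=\lceil4/\eps\rceil$. For $i=0,\dots,K-1$, the set $\{x\in\X:r(x)\ge i/K\}$ is closed and bounded below. Let $\X_0$ consist of the least elements of those sets that are nonempty. Every action can be replaced by an action of $\X_0$ that is no larger and whose reward is smaller by at most $1/K$. This cannot reduce a survival probability, so restricting to $\X_0$ costs at most $\eps/4$.

Let $b=\max\{1,\lfloor\eps H/(4K)\rfloor\}$, so that $b\ge\eps H/(8K)$. Clearly $1/(1-\gamma^b)\le H$. Since $\gamma^b\le e^{-b/H}\le1/(1+b/H)$, we also have
\[
  \frac1{1-\gamma^b}\le1+\frac Hb\le1+\frac{8K}\eps\le\frac{37}{\eps^2}.
\]
The last claim of the lemma holds because $V_b$ counts the rewards from a run of $b$ periods only if the user survives the whole run. If $b=1$ we are done, so assume $b\ge2$.

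Take any policy $x$ with values in $\X_0$. For each action, divide its occurrences into successive groups of $b$, the last of which may be incomplete. There are infinitely many complete groups. List them by their completion times $t_0<t_1<\cdots$, and let $y_i$ be the action of group $i$. The sequence $x_0,\dots,x_{t_i}$ contains groups $0,\dots,i$. For $t>t_i$ it follows that
\[
  \gamma^t\,\Phi(x_0,\dots,x_t)\le\gamma^{b(i+1)}\,\E\prod_{j=0}^iS(y_j)^b .
\]
The next group of the action $y_i$, if there is one, lies entirely after time $t_i$. As $(1-\gamma)b\gamma^b\le1-\gamma^b$, its contribution to $V(x)$ is at most the $i$th term of $V_b(y)$. This accounts for every group except the first group of each action. These contribute at most $(1-\gamma)Kb\le\eps/4$ in total. Hence $V_b(y)\ge V(x)-\eps/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\X_0$ and $b$ from Lemma~\ref{lem:coarse}, and let
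\[
  T=\Bigl\lceil\frac{\log(8/\eps)}{1-\gamma^b}\Bigr\rceil\le1+\min\Bigl\{H,\frac{37}{\eps^2}\Bigr\}\log\frac8\eps .
\]
The terms of $V_b$ with $i\ge T$ sum to at most $\eps/8$. Apply Proposition~\ref{prop:eval} to the types $S^b$, with $\eta=\eps/8$ and with $\delta/2$ in place of $\delta$. With probability at least $1-\beta$, this estimates $V_b$ within $\eps/4$ on all of $\X_0^{\mathbb N}$. A maximizer of the estimate is then within $\eps/2$ of the supremum of $V_b$. By Lemma~\ref{lem:coarse}, repeating each of its actions $b$ times gives an $\eps$-optimal policy.

In the resulting count of users, the powers of $\log(8/\eps)$ are $O_\delta(\eps^{-\delta/2})$. This gives the first bound. Taking $\delta=1$ and using $2\le1/\eps$ gives the bound $\eps^{-C}\log(1/\beta)$.

For the second part, fix $\gamma$, so that $T=O(\log(1/\eps))$. In the proof of Proposition~\ref{prop:eval}, take $k$ of order $\sqrt{\log(1/\eps)}$ instead. By \eqref{eq:d}, $d=O(\log(1/\eps)/\log\log(1/\eps))$. This algorithm does not depend on $\delta$, and $\tilde A_\delta^{\,d}=\eps^{-o(1)}$ for each $\delta$. By \eqref{eq:count}, it uses at most $\eps^{-3-o(1)}\log(1/\beta)$ users.
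\end{proof}

\paragraph{Unknown rewards}
If $r$ is unknown and $1$-Lipschitz on $[0,1]$, take $\X_0=\{0,1/K,\dots,(K-1)/K\}$. Estimate $\Phi(a)$ and $g(a)=r(a)\Phi(a)$ within $\eta$ for all $a\in\X_0$, using one period with each of $O(K\eta^{-2}\log(K/\beta))$ users. Let $\hat r(a)\in[0,1]$ minimize $|\hat r(a)\hat\Phi(a)-\hat g(a)|$. The minimum is at most $2\eta$, so $|\hat r(a)-r(a)|\,\Phi(a)\le4\eta$. The probability that multiplies $r(y_i)$ in $V_b$ is at most $\Phi(y_i)$. Replacing $r$ by $\hat r$ thus changes $V_b$ by at most $4\eta$, and it suffices to take $\eta$ of order $\eps$ and rescale $\eps$ and $\beta$.

\subsection{Lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:cubic}]
Let $K=\lfloor1/(20\eps)\rfloor\ge3$. The actions are $a_i=\frac12+\frac i{2K}$ for $0\le i\le K$, and $r(x)=x$. Let
\[
  S_0(a)=\frac1{1+(1-\gamma)(4a-1)},
\]
so that $v(a,S_0)=1/4$ for every action. For $1\le i\le K$, let $S_i$ agree with $S_0$ except that $S_i(a_i)=S_0(a_{i-1})$. Each $S_i$ is nonincreasing, and
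\[
  v(a_i,S_i)=\frac{a_i}{4a_{i-1}}\ge\frac14+\frac1{8K}.
\]
Write $\P_i$ for probabilities when all users have type $S_i$.

Since $\eps<1/(16K)$, identity \eqref{eq:stop} shows that an $\eps$-optimal policy for $S_i$ has $\P_i(A=a_i)>1/2$. For a fixed policy and $j\ne i$ we have $\P_i(A=a_j)\ge\P_0(A=a_j)$, because $S_i\ge S_0$ with equality at $a_j$. Hence $\P_0(A=a_i)\ge\P_i(A=a_i)>1/2$. It follows that no policy is $\eps$-optimal for two of $S_1,\dots,S_K$.

Let $u=1-S_0(a_i)$ and $u'=1-S_i(a_i)$. Then $0\le u-u'\le2(1-\gamma)/K$, $u'\ge(1-\gamma)/4$ and $1-u'\ge1/4$. One play of $a_i$ therefore contributes a Kullback--Leibler divergence of at most
\[
  \frac{(u-u')^2}{u'(1-u')}\le\frac{64(1-\gamma)}{K^2}\le\frac{256\,u}{K^2}.
\]
Under $\P_0$, the expected number of plays of $a_i$ multiplied by $u$ is the expected number of users who abandon at $a_i$. These numbers sum to at most $n$. By the chain rule, the laws of the whole interaction satisfy $\sum_i\mathrm{KL}(\P_0\|\P_i)\le256n/K^2$.

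The events $E_i$ that the recommendation is $\eps$-optimal for $S_i$ are disjoint. Pinsker's and Jensen's inequalities give
\[
  \frac23\le\frac1K\sum_{i=1}^K\P_i(E_i)\le\frac1K+\sqrt{\frac{128n}{K^3}},
\]
so $n\ge K^3/1152$.
\end{proof}

The next two proofs use the following construction. The actions are divided into tiers $1,\dots,J$, with one further \emph{top} action above them. In the population $\mu_0$, half of the users have $S\equiv1$. For each $j\le J$, a fraction $1/(2J)$ has $S=1$ below tier $j$, $S=1/2$ on tier $j$, and $S=0$ above it. Put
\[
  c_j=1-\frac{2j-1}{4J},\qquad\kappa=\frac1{16J},\qquad
  g=\frac\kappa4(1-\gamma)^2\gamma^{J-1},\qquad\zeta=\frac g8 .
\]
Here $c_j$ is the mean of $S$ on tier $j$. Actions in tier $j$ have reward $r_j=1/(4c_j)\in[1/4,1/2]$, and the top action has reward $(1-\kappa)/2$. A policy \emph{climbs} if its first $J$ actions lie in tiers $1,\dots,J$, in this order.

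\begin{lemma}
  \label{lem:ladder}
  Let the population be $(1-\zeta)\mu_0+\zeta\nu$, for any $\nu$, and let each reward be changed by at most $\zeta$. Then every policy that does not climb has value at most $V^*-g/2$. After any climb, the best continuation is to play the top action forever.
\end{lemma}

\begin{proof}
Start with $\mu_0$ and the original rewards. Call a play in tier $j$ \emph{fresh} if all earlier plays were in lower tiers. A fresh play has expected reward $r_jc_j=1/4$. A play of the top action has expected reward $(1-\kappa)/4$, whatever came before. Any other play, in tier $j$, has survival probability at most $c_j-1/(8J)$, and so has expected reward at most $(1-2\kappa)/4$.

A policy has at most $J$ fresh plays, and they occupy periods $0,\dots,J-1$ only if it climbs. Compared with climbing and then playing the top action, a policy that does not climb thus loses at least $(1-\gamma)(\gamma^{J-1}-\gamma^J)\kappa/4=g$.

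The perturbation changes the expected reward in each period by at most $2\zeta$. The loss is therefore still at least $g-4\zeta=g/2$. After a climb no play is fresh, and $\kappa/4>4\zeta$, so the top action remains best in every later period.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:distinct}]
Let $J=s+1$ and $\alpha=1/(2J)$. Each tier $j<J$ has one action $a_j$, and tier $J$ has two actions $a'<a_J$. For $\omega\in\{0,1\}^J$, define a nonincreasing type by
\[
  S_\omega(a_j)=1-(j-1+\omega_j)\alpha,\qquad S_\omega(a')=1-(J-1)\alpha,\qquad S_\omega(\text{top})=0 .
\]
Let $\nu_+$ and $\nu_-$ draw $\omega$ uniformly among the vectors with an even and an odd sum, respectively. Put $\mu_\pm=(1-\zeta)\mu_0+\zeta\nu_\pm$.

Any $J-1$ coordinates of $\omega$ are independent fair bits under both $\nu_+$ and $\nu_-$. A policy with at most $s$ distinct actions omits one of $a_1,\dots,a_J$, so its abandonment time has the same law under $\mu_+$ and $\mu_-$. The algorithm's recommendation then has the same law under both as well.

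There are two ways to climb. The probability $\Phi'=\Phi(a_1,\dots,a_{J-1},a')$ is the same in both populations. Writing $S_\omega(a_j)=1-(j-\frac12)\alpha+\frac\alpha2(-1)^{\omega_j}$ and expanding, we find
\[
  \Phi(a_1,\dots,a_J)=\bar\Phi\pm\zeta(\alpha/2)^J\quad\text{under }\mu_\pm,
\]
where $\bar\Phi\ge1/4$ and $0\le\Phi'-\bar\Phi\le\zeta\alpha/2$. Set $r(a_J)=r_J\Phi'/\bar\Phi$, which is within $\zeta$ of $r_J$, and leave the other rewards unchanged.

When followed by the top action, the two climbs have the same expected reward in every period except period $J-1$. The climb through $a_J$ is better under $\mu_+$, and worse under $\mu_-$, by
\[
  \Delta=(1-\gamma)\gamma^{J-1}\,r(a_J)\,\zeta\,(4J)^{-J}\le g/2 .
\]
By Lemma~\ref{lem:ladder}, if $\eps<\Delta$ then no policy is $\eps$-optimal for both populations. The algorithm then succeeds with probability at most $1/2$ on one of them. Finally, $\Delta>\exp(-C_\gamma s\log(2s))$ for a suitable $C_\gamma$.
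\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unordered}]
Let each tier have $m$ actions. Under $\nu_0$, let $S(\text{top})=0$ and let the other values of $S$ be independent fair bits. For each of the $m^J$ sets $z$ with one action from each tier, let $\nu_z$ have density $1+\prod_{a\in z}(2S(a)-1)$ with respect to $\nu_0$. Under $\nu_z$, a user survives all actions in a set $W$ of non-top actions with probability
\begin{equation}
  \label{eq:parity}
  2^{-|W|}\bigl(1+\ind\{z\subseteq W\}\bigr).
\end{equation}
Write $\P_z$ and $\P_0$ for the laws under the populations $(1-\zeta)\mu_0+\zeta\nu_z$ and $(1-\zeta)\mu_0+\zeta\nu_0$. By \eqref{eq:parity} and Lemma~\ref{lem:ladder}, under $\P_z$ every policy that does not climb through $z$ loses at least
\[
  \Delta=(1-\gamma)\gamma^{J-1}\,r_J\,\zeta\,2^{-J}\ge e^{-C_\gamma J},
\]
for a suitable $C_\gamma$. If $\eps<\Delta$, the events $E_z$ that the recommendation is $\eps$-optimal under $\P_z$ are therefore disjoint.

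Fix the policy used on one user. Let $W_i$ be the set of the first $i$ distinct actions that it plays before any play of the top action. Let $i(z)$ be the least $i$ with $z\subseteq W_i$, or $\infty$ if there is none. By \eqref{eq:parity}, the difference between the survival curves under $\P_z$ and $\P_0$ is zero until all of $z$ has been played. It then jumps to $\zeta2^{-i(z)}$, and is nonnegative and nonincreasing afterwards. The two laws of the abandonment time are thus at total variation distance $\zeta2^{-i(z)}$. At most $\binom{i-1}{J-1}$ sets $z$ have $i(z)=i$, and $\sum_{i\ge J}\binom{i-1}{J-1}2^{-i}=1$. So these distances sum over $z$ to at most $1$.

Couple the interactions under $\P_z$ and $\P_0$, user by user, until they first differ. Their total variation distance is at most the $\P_0$-expectation of the sum of the distances for the $n$ users. Summing over $z$ gives
\[
  \tfrac23\,m^J\le\sum_z\P_z(E_z)\le\sum_z\P_0(E_z)+n\le1+n .
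\]
Take $J=\lfloor\log(1/\eps)/(2C_\gamma)\rfloor$ and $m=\lfloor(K-1)/J\rfloor$. Then $\eps<\Delta$, and $m\ge\sqrt K$ when $\eps$ is small. This proves the claim.
\end{proof}

\subsection{Feedback}

\begin{proof}[Proof of Proposition~\ref{prop:feedback}]
The experiments in Proposition~\ref{prop:eval} only record whether a crossing occurs, so they can be run in the feedback model. Run them with $\eta=\eps/(4(2T)^B)$.

It suffices to consider deterministic policies. Periods $t\ge T$ contribute at most $\eps/4$ to the value. Fix a policy, a period $t<T$, and a set $I\subseteq\{0,\dots,t-1\}$ of at most $B$ crossing times. These determine the actions $x_0,\dots,x_t$. The probability that the crossings up to and including period $t$ occur exactly at $I$ is
\[
  \E\Bigl[\,\prod_{s\in I}\bigl(1-S(x_s)\bigr)\prod_{s\le t,\ s\notin I}S(x_s)\Bigr].
\]
This is a signed sum of $2^{|I|}$ values of $\Phi$. The expected reward in period $t$ is the sum over $I$ of this probability times $r(x_t)$. Since $\sum_{j\le B}\binom tj2^j\le(2t+1)^B\le(2T)^B$, we can estimate it within $\eps/4$.

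We thus estimate the values of all policies within $\eps/2$, and a maximizer of the estimate is $\eps$-optimal. The bound on the number of users follows from Proposition~\ref{prop:eval} and $3+\delta\le4$.
\end{proof}

\end{document}
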